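# The Capacity Required by Directed Cycle Protection Against Multiple Failures

Claude

*Autonomous unpublished manuscript*

Slack reserved on directed cycles lets a network recover from a failure by switching only at the ends of the failed edges. We determine how much slack is needed when several edges fail together. Consider a network with undirected integer capacities, in which the failed edges have total capacity at most $k$. We show that a single fractional reservation, using $O(\log k)$ times the capacity of each edge, repairs every such failure that global rerouting can survive. The reservation is independent of the demands, and the factor is independent of the size of the network. When all capacities are equal, $k$ is the number of failed edges. The factor is optimal up to a constant, even for planar networks with known demands. The main tool is a size-independent form of Räcke's congestion theorem: every unit-capacity graph has a random routing in which the expected congestion of each edge, truncated at $M$, is $O(\log M)$.

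**Keywords:** survivable network design; directed cycles; multiple failures; oblivious routing

## 1. INTRODUCTION

A capacitated network survives the failure of a set of edges if its demands can still be routed on the remaining edges. *Global rerouting*, which computes a new flow for every failure, needs the least capacity. It may, however, move traffic that the failure never touched, and its natural formulation has one flow for each failure set.

Protection by cycles avoids these difficulties. Grover and Stamatelakis [11] introduced preconfigured cycles of spare capacity. Rajan and Atamtürk [16] reserve fractional slack on *directed* cycles, and send the flow of a failed arc around the cycles that contain its reverse. Their model treats one failed edge at a time, and they assess its capacity requirement computationally. The related covering question, namely which edge weights are nonnegative combinations of undirected cycles, is settled by a theorem of Seymour [17].

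Simultaneous failures are harder. A long cycle is economical because many edges share it, but a second failure is then likely to break it. In this article we ask whether cycles fixed in advance can compete with global rerouting under multiple failures, at a loss that does not grow with the network.

The best general bound that we can derive from earlier work does grow with the network. Closing every edge into cycles along the oblivious routing of Räcke [15] gives a factor $O(\log n)$ on $n$ nodes; see [2, 12] for versions with spanning trees. Size-independent bounds are known for oblivious routing among a fixed set of terminals [4, 7], but our terminals are the ends of the failed edges, which are not known in advance. Other work on local protection includes approximation algorithms for the cheapest backup paths [5] and the R3 scheme for multiple failures [19].

We measure a failure by the number $k$ of capacity units that it removes, and prove that the worst-case factor is $\Theta(\log k)$. For equal capacities, this settles the question for $k$ failed edges. If the capacities differ by a ratio of at most $U$ and at most $p$ edges fail, the upper bound becomes $O(\log(2pU))$. The constants in the proof are large, and we make no attempt to reduce them.

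The upper bound rests on a routing theorem of independent interest. Logarithmic expected congestion cannot be avoided in Räcke's theorem. We show that, for unit capacities and any threshold $M$, all but $O(\log M)$ of it can be confined to the rare event that an edge carries more than $M$. A failure usually misses all such edges. We can therefore merge cycles until the load on these edges is small, and still separate the few cycles that meet the failure.

Several ingredients are borrowed. The passage from lengths to congestion follows [2, 15], and random orders with random radii come from [3, 8]. Sidiropoulos [18] obtains bounds that are logarithmic in a number of paths rather than of nodes. Our covering by nearly straight paths is inspired by the "big pieces" method of David and Semmes [6], and isolating a few items by hashing is standard in sparse recovery. Scaling distortion [1] is a related size-independent notion, but it concerns distances.

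Section 2 gives the model and the two bounds. Section 3 proves the routing theorem. Section 4 constructs the reservation, and Section 5 proves the lower bound. Section 6 concludes.

## 2. MODEL

### 2.1. Repair Along Directed Cycles

Let $G=(N,E)$ be a simple connected graph. Each edge $e$ has a positive integer capacity $y_e$, available on each of its two arcs. A flow $x=(x^j)_{j\in J}$ that meets the demands of a set $J$ of commodities is *feasible* if $\sum_j x^j_a\le y_e$ for both arcs $a$ of every edge $e$. A set $F\subseteq E$ is *restorable* if the same demands have a feasible flow that avoids $F$.

Fix a reference direction for each edge, and let $\bar x^j\in\mathbb R^E$ be the net flow of commodity $j$. Let $\mathscr C$ be the set of directed cycles with at least three arcs, and let $\chi^C\in\{0,\pm1\}^E$ be the signed incidence vector of $C\in\mathscr C$. A *reservation* is a vector $z\in\mathbb R_+^{\mathscr C}$. Its *slack* on arc $a$ is $z(a)=\sum_{C\ni a}z_C$.

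We say that $z$ *repairs* $F$ for the flow $x$ if there are amounts $\alpha^j_C\ge0$ such that

$$\sum_{j\in J}\alpha^j_C\le z_C\qquad\forall\,C\in\mathscr C, \tag{1}$$

$$\bar x^j_e+\sum_{C\in\mathscr C}\alpha^j_C\chi^C_e=0\qquad\forall\,e\in F,\ \forall\,j\in J. \tag{2}$$

To carry out the repair, we add $\alpha^j_C$ units of commodity $j$ to each cycle $C$. By (2), the failed edges can then be removed without violating flow conservation. Cycles that miss $F$ are not needed, and the others break into paths between ends of failed edges. Thus only those ends switch. The old flow stays on every surviving arc $a$, whose load is at most $\sum_jx^j_a+z(a)$.

The amounts $\alpha$ are chosen after the failure, using only the flows on $F$. When $F$ is a single edge, this is the rerouting rule of [16].

**Example 1.** On the ring $a,b,c,d$, route one unit from $a$ to $c$ through $b$, and let both $[ab]$ and $[bc]$ fail. Neither edge can be bypassed separately, because $b$ is isolated. One unit on the directed cycle $adcba$ cancels the flow on both edges and repairs the failure.

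### 2.2. Capacity Requirement

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 2.1.** *For every network $(G,y)$ as above and every integer $k\ge2$, there is a reservation $z$ with the following properties.*

1. *For each arc $a$ of each edge $e$, $z(a)=O(\min\{y_e,k\}\log k)$.*
2. *For all demands and every feasible flow $x$, the reservation repairs every restorable $F$ with $y(F)\le k$.*

*A randomized algorithm finds such a reservation with probability at least $1/2$, in expected time polynomial in $|E|$ and $k$.*

Hence any design that survives a list of such failures by global rerouting can be converted to cycle protection by multiplying its capacities by $O(\log k)$. The no-failure flow is kept.

For real capacities with ratio at most $U$, scale the smallest to one and round the others up. This at most doubles each capacity, and gives the factor $O(\log(2pU))$ for $p$ failed edges.

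**Theorem 2.2.** *For every sufficiently large $k$, there is a planar network with maximum degree three, unit capacities, at most $k$ edges, and routable demands with the following property. Whichever flow $x$ is chosen for these demands, every reservation that repairs all restorable sets has $z(a)=\Omega(\log k)$ on some arc.*

In the terminology of [16], the upper bound holds for the hierarchical approach, and the lower bound holds even for the integrated approach.

## 3. ROUTINGS WITH SMALL TRUNCATED CONGESTION

In this section, graphs are connected and loopless, and may have parallel edges. A *routing* $W$ consists of a root $o$ and, for each node $v$, an integer flow $W_v\in\mathbb Z^E$ of one unit from $o$ to $v$. Only differences of these flows will matter, so we may assume $W_o=0$.

An edge $e$ with reference direction $(u,v)$ defines the integer circulation

$$Z_e=W_u+\mathbf 1_e-W_v .$$

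Every circulation $\varphi$ satisfies

$$\varphi=\sum_{e\in E}\varphi_eZ_e, \tag{3}$$

because the terms $W_v$ cancel by flow conservation. The *congestion* of edge $f$ is $\lambda_f=\sum_e|Z_e(f)|$.

**Theorem 3.1.** *There is a constant $c_0$ such that, for every graph and every integer $M\ge2$, some finitely supported distribution of routings satisfies*

$$\mathbb E\,\min\{\lambda_f,M\}\le c_0\log M\qquad\forall\,f\in E .$$

For positive integer lengths $\ell$, define

$$\operatorname{cost}(W)=\sum_{f\in E}\ell_f\min\Big\{M,\ \sum_{uv\in E}|W_u(f)-W_v(f)|\Big\}.$$

We will find, for every $\ell$, a routing with

$$\operatorname{cost}(W)=O(\ell(E)\log M). \tag{4}$$

This suffices. Indeed, $\sum_f\ell_f\min\{\lambda_f,M\}\le\operatorname{cost}(W)+\ell(E)$. The vectors $(\min\{\lambda_f,M\})_{f}$ form a finite set, so the resulting bound extends to all real $\ell\ge0$ by scaling and continuity. The minimax theorem then gives Theorem 3.1.

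We write $d$ for distance and $B(v,r)$ for the set of nodes within distance $r$ of $v$. For a node set $X$, let $E[X]$ be the edges inside it, $\delta(X)$ the edges leaving it, and $\operatorname{vol}X$ its sum of degrees. Diameters are measured in the whole graph.

### 3.1. Reduction to Isoperimetric Graphs

A graph with unit lengths and root $o$ is *isoperimetric* if

$$\operatorname{vol}X\le(8\operatorname{diam}X+3)\,|\delta(X)|\quad\text{whenever }X\neq\emptyset\text{ and }4\operatorname{diam}X<d(o,X). \tag{5}$$

**Lemma 3.2.** *Suppose that every isoperimetric graph with $m$ edges has a routing of cost at most $\kappa m$. Then every graph with positive integer lengths has a routing of cost at most $3\kappa\,\ell(E)$.*

**Proof.** We use induction on $|N|$, the case of one node being trivial. Call $S\subseteq N$ *dense* if $|S|\ge2$ and $\ell(E[S])\ge2|\delta(S)|\operatorname{diam}S$. The set $N$ is dense. Choose an inclusion-minimal dense set $S$ and a node $w\in S$, and let $D=\operatorname{diam}S$.

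We form two graphs. The graph $G^{\rm out}$ is obtained by contracting $S$ to $w$, deleting $E[S]$, and adding $D$ to the length of each edge of $\delta(S)$. The graph $G^{\rm in}$ consists of $G[S]$ and a new root $o$, with each edge of $\delta(S)$ replaced by an edge of length $D$ from its end in $S$ to $o$. If $S=N$, we take $G^{\rm in}=G$ and $o=w$ instead. Because $S$ is dense,

$$\ell(G^{\rm out})\le\ell(E)-\tfrac12\ell(E[S]),\qquad \ell(G^{\rm in})\le\tfrac32\ell(E[S]). \tag{6}$$

Subdivide $G^{\rm in}$ into unit edges to obtain $H$. We claim that $H$ is isoperimetric. Distances between nodes of $S$ are no smaller in $H$ than in $G$. If $S\ne N$, every node of $S$ is within $2D$ of $o$: follow a shortest path of $G$ toward a node of $S$ incident to $\delta(S)$, and stop at the first such node.

Let $X$ satisfy the condition in (5) in $H$. By the preceding remarks, $S'=X\cap S$ is a proper subset of $S$. It is therefore not dense, and

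$$\ell(E[S'])\le2|\delta_G(S')|\operatorname{diam}_GS'\le2|\delta_H(X)|\operatorname{diam}_HX .$$

This bounds the number of unit edges that lie on edges of $G^{\rm in}$ contained entirely in $X$.

Every other unit edge inside $X$ belongs to a maximal run of such edges along one edge of $G^{\rm in}$. The run is bordered on that edge by a member of $\delta_H(X)$, and distinct runs have distinct bordering members. A run has at most $2\operatorname{diam}_HX+1$ edges, as is seen from the distance between its middle node and its ends. Thus $X$ spans at most $(4\operatorname{diam}_HX+1)|\delta_H(X)|$ edges, which proves (5).

Restrict a routing of $H$ to the nodes of $G^{\rm in}$. By the triangle inequality, this gives a routing $W^{\rm in}$ of cost at most $\kappa\ell(G^{\rm in})$. Induction gives $W^{\rm out}$ of cost at most $3\kappa\ell(G^{\rm out})$.

Map $o$ to $w$, and map each modified edge to a walk in $G$ of no greater length, using a shortest path from $w$ to its end in $S$. Let $\pi$ be the induced linear map on flows. Set

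$$W_v=\pi W^{\rm out}_v\quad(v\notin S),\qquad W_v=\pi W^{\rm out}_w+\pi W^{\rm in}_v\quad(v\in S).$$

The difference $W_u-W_v$ across an edge of $G$ is the image of the corresponding difference in $G^{\rm in}$ or $G^{\rm out}$. For an edge of $\delta(S)$, it is the sum of both images. Since $\min\{M,\cdot\}$ is monotone and subadditive, $\operatorname{cost}(W)\le\operatorname{cost}(W^{\rm in})+\operatorname{cost}(W^{\rm out})$. By (6), this is at most $3\kappa\ell(E)$. ■

For the rest of this section, $G$ is isoperimetric and has $m\ge1$ edges.

### 3.2. Covering by Nearly Straight Paths

We cover the nodes by paths, arranged in *levels*. A path may consist of one node. Level 1 contains only the path $\{o\}$. Let $K_t$ be the set of nodes on paths of levels at most $t$.

To construct level $t\ge2$, put $U_t=N\setminus K_{t-1}$ and $h(v)=d(v,K_{t-1})$. For $v\in U_t$, let $r(v)$ be the largest number $r\in\{100^i:i\in\mathbb Z\}$ such that

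$$100r\le h(v),\qquad \operatorname{vol}B(v,100r)\le10^4\operatorname{vol}B(v,r). \tag{7}$$

It exists because $r=10^{-4}$ qualifies. The dependence of $h$ and $r$ on $t$ is suppressed.

Above the radius $r(v)$, volume grows at least quadratically:

$$\operatorname{vol}B(v,s)\ge\frac{s^2}{10^6\,r(v)}\qquad(0<s\le h(v)). \tag{8}$$

To see this, note that a shortest path to $K_{t-1}$ gives $\operatorname{vol}B(v,s)\ge s$. This proves (8) for $s\le100r(v)$. Otherwise, let $\sigma$ be the largest power of 100 not exceeding $s$. The second inequality of (7) fails at each of the radii $100r(v),\dots,\sigma/100$. Hence $\operatorname{vol}B(v,\sigma)\ge\sigma^2/(100r(v))$, and (8) follows from $\sigma>s/100$.

Call $v\in U_t$ a *peak* if no $p\in U_t$ has both $r(p)>r(v)$ and $d(p,v)\le10r(p)$. Choose a maximal set of peaks in which any two with the same radius $r$ are more than $10r$ apart. Its members are the *centers* of level $t$. The balls $B(v,4r(v))$ around the centers are disjoint and lie in $U_t$.

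From any node of $U_t$, we reach a peak $v$ by repeatedly moving to a node $p$ that violates the definition of a peak. The radius grows by a factor of at least 100 at each move, so the total distance is at most $11r(v)$. Every node of $U_t$ is therefore within $21r(v)$ of some center $v$. By (7),

$$\operatorname{vol}U_t\le10^4\sum_{v\text{ center}}\operatorname{vol}B(v,r(v)). \tag{9}$$

**Lemma 3.3.** *Let $A=7\cdot10^5$. For each center $v$, with $r=r(v)$, there are at most $2\operatorname{vol}B(v,r)/r$ paths in $B(v,4r)$ such that:*

1. *each has at most $Ar$ edges;*
2. *the subpath between any two nodes $a,b$ of a path has at most $2A\,d(a,b)$ edges;*
3. *the union of their node sets has volume at least $\operatorname{vol}B(v,r)/140$.*

**Proof.** If $r<1$, take the path $\{v\}$. Suppose $r\ge1$. By (5), every $X$ with $B(v,r)\subseteq X\subseteq B(v,2r)$ satisfies

$$|\delta(X)|\ge\nu:=\lceil\operatorname{vol}B(v,r)/(35r)\rceil .$$

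Note that $\nu\le2\operatorname{vol}B(v,r)/r$. Menger's theorem gives $\nu$ edge-disjoint paths that start in $B(v,r)$ and stop on first leaving $B(v,2r)$. By (7), their total length is at most $35\cdot10^4\,r\nu$. At least $\nu/2$ of them thus have length at most $Ar$.

For each such path $P$, give weight $1/(2A)$ to its edges and weight 1 to all other edges. Let $Q$ be a minimum-weight path between the ends of $P$. Its weight is at most $r/2$. Hence $Q$ has at most $Ar$ edges, of which at most $r/2$ are outside $P$, and so $Q$ lies in $B(v,4r)$. Subpaths of $Q$ also have minimum weight, which gives property 2.

The ends of $P$ are at least $r$ apart, so $Q$ contains at least $r/2$ edges of $P$. Together, the paths $Q$ contain at least $\nu r/4$ distinct edges, which gives property 3. ■

These paths form level $t$. By (9) and Lemma 3.3, there is an absolute constant $\gamma>0$ such that

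$$\operatorname{vol}U_t\le2m(1-\gamma)^{t-2}. \tag{10}$$

In particular, the construction terminates. If $t(v)$ denotes the first level that covers $v$, then

$$\sum_v\deg(v)\,t(v)=O(m). \tag{11}$$

### 3.3. Buying a Sparse Subgraph

For $R\subseteq E$, write $\|g\|_R=\sum_{f\notin R}|g_f|$. Then

$$\operatorname{cost}(W)\le M|R|+\sum_{uv\in E}\|W_u-W_v\|_R . \tag{12}$$

In other words, we may buy an edge at price $M$ and use it freely.

Give each path of level at least 2 an independent *rank*, uniform in $[0,1]$. A path is *bought* if its rank is at most $M^{-4}$. The path $\{o\}$ is not bought. A center is *marked* if one of its paths is bought.

**Lemma 3.4.** *There is an edge set $R$, determined by the ranks, with $\mathbb E|R|=O(m/M)$ and the following properties.*

1. *Each bought path lies in the same component of $(N,R)$ as its center.*
2. *Two marked centers $v,v'$ of level $t$ lie in the same component if $d(v,v')\le10t^2\min\{h(v),h(v')\}$.*

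**Proof.** Fix $t$ and put $\Gamma=10t^2$. By Lemma 3.3,

$$\mathbb E\sum_{v\text{ marked}}r(v)\le2M^{-4}\operatorname{vol}U_t . \tag{13}$$

Add to $R$ each bought path and a shortest path from it to its center. By the same count, this takes $O(M^{-4}\operatorname{vol}U_t)$ edges in expectation.

Next, form an auxiliary graph on the marked centers. Its edges are the pairs in property 2, weighted by distance. Take a minimum spanning forest, and add a shortest path to $R$ for each of its edges. We must bound the weight of this forest.

For a power of two $s$, consider the components formed by the auxiliary edges of weight at most $s$. From each component met by a forest edge of weight in $(s,2s]$, select one end of such an edge. The selected set $X_s$ is at least as large as the number of these forest edges. Each $v\in X_s$ has $\Gamma h(v)>s$. Consequently, the members of $X_s$ are more than $s$ apart, since otherwise two would share a component. The weight of the forest is at most $\sum_s2s|X_s|$.

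The pairs $(s,v)$ with $v\in X_s$ and $s\le M^2r(v)$ contribute $O(M^2r(v))$ for each marked center. By (13), their expected total is $O(M^{-2}\operatorname{vol}U_t)$.

Now let $v\in X_s$ with $s>M^2r(v)$, and put $\sigma=s/(4\Gamma)<h(v)/4$. Choose $p^*\in B(v,\sigma)$ to maximize

$$\frac{(\sigma-d(p,v))^2}{\sqrt{r(p)}},$$

and put $\sigma^*=(\sigma-d(p^*,v))/2>0$. The ball $B(p^*,\sigma^*)$ lies in $B(v,\sigma)$. By the choice of $p^*$, each of its nodes satisfies $\sqrt{r(p)}\ge\sqrt{r(p^*)}/4$. Applying (8) at $p^*$, and then comparing $p^*$ with $v$, we obtain

$$\sum_{p\in B(v,\sigma)}\deg(p)\sqrt{r(p)}\ \ge\ \frac{(\sigma^*)^2}{4\cdot10^6\sqrt{r(p^*)}}\ \ge\ \frac{\sigma^2}{16\cdot10^6\sqrt{r(v)}} .$$

Since $\sqrt{r(v)/s}<1/M$, it follows that

$$s=O(\Gamma^2/M)\sum_{p\in B(v,\sigma)}\deg(p)\sqrt{r(p)/s}. \tag{14}$$

For fixed $s$, these balls are disjoint and lie in $U_t$. Because $v$ is a peak, each $p\in B(v,\sigma)$ has $r(p)\le\max\{r(v),\sigma/10\}\le s$. The sum of $\sqrt{r(p)/s}$ over powers of two $s\ge r(p)$ is $O(1)$. Summing (14) therefore gives $O(t^4\operatorname{vol}U_t/M)$.

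By (10), the total over all levels is $O(m/M)$. ■

### 3.4. Constructing the Routing

We reach each node through a sequence of paths that come successively closer to it. The key point is that a range of scales served by a single path costs nothing, apart from its two ends.

Order all paths by level, and by increasing rank within a level. For a path $Q$ of level $t$, define

$$g_Q(v)=\frac{d(v,Q)}{1+1/t}.$$

This function changes by at most 1 across an edge. Choose an integer $I\ge1$ with $2^I\ge\operatorname{diam}N$. Independently of the ranks and of each other, choose $\theta$ uniformly in $[0,1)$ and $\xi$ uniformly in $\{0,\dots,2^I-1\}$. For each *scale* $i=-2,\dots,I$, put $\rho_i=2^{i+\theta}$. The density of $\rho_i$ is at most $2^{-i}/\ln2$ on $[2^i,2^{i+1})$, so

$$\sum_i2^i\Pr(a\le\rho_i<b)\le(b-a)/\ln2\qquad(a\le b). \tag{15}$$

The *leader* $Q_i(v)$ is the first path $Q$ with $g_Q(v)\le\rho_i$. Its level is at most $t(v)$. The leader at scale $I$ is $\{o\}$, and the leader at scale $-2$ contains $v$. Each path leads $v$ on an interval of scales.

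**Lemma 3.5.** *Let $uv\in E$. If $Q_i(u)$ and $Q_i(v)$ are bought paths of the same level, then they lie in the same component of $(N,R)$.*

**Proof.** Let $t$ be their level and $w,w'$ their centers. No earlier level supplies a leader, so $h(u)>(1+1/(t-1))\rho_i$. Some node $p$ of $Q_i(u)$ is within $(1+1/t)\rho_i$ of $u$, and hence $h(p)>\rho_i/t^2$. Since $d(p,w)\le4r(w)\le h(w)/25$, we get $\rho_i\le2t^2h(w)$. The same holds for $w'$.

Assume $h(w)\le h(w')$. Using $h(w)\ge1$ and $h(w')\le h(w)+d(w,w')$, we have

$$d(w,w')\le\frac{h(w)+h(w')}{25}+3\rho_i+1\le\frac{2h(w)+d(w,w')}{25}+(6t^2+1)h(w).$$

Thus $d(w,w')\le10t^2h(w)$, and Lemma 3.4 applies. ■

We next define an *anchor* $a_i(v)$ and a *state* for each node and scale.

If $Q_i(v)$ is bought, the anchor is a fixed representative of its component in $(N,R)$, and the state is $(*,a_i(v))$.

If $Q=Q_i(v)$ is not bought, let $b_0,\dots,b_n$ be its nodes in order, and put

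$$\tau_Q(v)=\min\Big\{n,\ \min_l\big(l+2A\,d(v,b_l)\big)\Big\}.$$

This integer changes by at most $2A$ across an edge, and $\tau_Q(b_l)=l$ by Lemma 3.3. For $i\le0$, the anchor is the node of $Q$ with index $\tau_Q(v)$. For $i\ge1$, first round this index down to an integer congruent to $\xi$ modulo $2^i$, replacing a negative result by 0. The state is $(Q,a_i(v))$.

On a leader that is not bought, we have $d(v,a_i(v))=O(2^i)$ and $a_{-2}(v)=v$. If adjacent nodes $u,v$ share such a leader, then

$$\Pr_\xi\big(a_i(u)\ne a_i(v)\big)\le2A/2^i. \tag{16}$$

The flow $W_v$ passes through $o=a_I(v),a_{I-1}(v),\dots,a_{-2}(v)$, and then reaches $v$ within $R$. If two consecutive scales have the same leader and it is not bought, their anchors are linked along that leader. Otherwise they are linked by a fixed path with the fewest edges outside $R$. Thus the link between scales $i+1$ and $i$ is determined by the two states, and has $O(2^i)$ edges outside $R$.

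**Lemma 3.6.** *For every edge $uv$, with $T=\max\{t(u),t(v)\}$,*

$$\mathbb E\|W_u-W_v\|_R=O(T\log M).$$

**Proof.** Given a fixed number for each path, call a path a *record* if its number is smaller than those of all earlier paths. Sort the paths of one level by their numbers. The $l$th can be a record only if its rank is below those of the preceding $l-1$. The expected number of records of that level that are not bought is therefore at most

$$\sum_{l\ge1}\int_{M^{-4}}^1(1-s)^{l-1}\,ds=4\ln M .$$

Hence levels $1,\dots,T$ contain $O(T\log M)$ such records in expectation.

Call a scale $i$ *quiet* if $-2<i<I$ and the six leaders of $u$ and $v$ at scales $i-1,i,i+1$ are a single path that is not bought. At every quiet scale, replace the anchor of $v$ by that of $u$. This does not change the vector $W_v$, because both adjacent links run along the same path. After the replacement, links with equal end states cancel in $W_u-W_v$. Thus

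$$\|W_u-W_v\|_R=O\Big(\sum_i2^i\Big), \tag{17}$$

where the sum is over scales that are not quiet and at which the states of $u$ and $v$ differ. There are three kinds of such scales.

*Case 1: the leaders differ, and the earlier one, $Q$, is not bought.* Then $Q$ is a record for the numbers $\min\{g_Q(u),g_Q(v)\}$, and $\rho_i$ lies between $g_Q(u)$ and $g_Q(v)$. Condition on the ranks. By (15), each such record contributes $O(1)$ to the expectation of (17). The total is $O(T\log M)$.

*Case 2: the leaders differ, and the earlier one is bought.* Say that it leads $u$ and has level $t$. By Lemma 3.5, the leader of $v$ is not a bought path of level $t$, since the states would then agree. It therefore comes after all bought paths of level $t$. Let $g$ be the minimum of $g_Q$ over those paths. Then $g(u)\le\rho_i<g(v)$ and $g(v)-g(u)\le1$. By (15), each level contributes $O(1)$.

*Case 3: the leaders agree.* The common leader $Q$ is not bought, and the anchors differ. Since $i$ is not quiet, it is an end of the interval on which $Q$ leads $u$, or of the interval on which $Q$ leads $v$. Every leader of a node $w$ is a record for the numbers $g_Q(w)$. The expected number of such ends is thus $O(T\log M)$. They do not depend on $\xi$, so by (16) each contributes $O(1)$. ■

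**Proof of Theorem 3.1.** By (11), (12), and Lemmas 3.4 and 3.6, the expected cost on an isoperimetric graph is $O(m\log M)$. Lemma 3.2 now gives (4). ■

## 4. RESERVING THE CYCLES

We now prove Theorem 2.1. Recall that every circulation on a simple graph is a nonnegative combination of directed cycles that agree with it in sign. We call this a *conformal decomposition*. Its cycles have at least three arcs.

### 4.1. The Reservation

Replace each edge $e$ by $\min\{y_e,k\}$ parallel copies to obtain a graph $\hat G$. Choose an integer $L=O(k\log k)$ with $L\ge6kc_0\log(18L^3)$, and put

$$q=6L,\qquad M=3L^2q=18L^3 .$$

Consider the following random experiment on $\hat G$.

1. Draw a routing as in Theorem 3.1.
2. Assign each edge $e$ independently to a uniformly random bucket $b(e)$, out of $3L^2$ buckets. Put $S_b=\sum_{e:\,b(e)=b}Z_e$.
3. Round $S_b/q$ to a random integer circulation $X_b$ with mean $S_b/q$, each coordinate being rounded up or down. This is possible because circulation polytopes with integer bounds are integral.
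4. Put $\psi_b=S_b-qX_b$.

Each $\psi_b$ is a circulation with $|\psi_b(f)|\le q$. Given $S_b$, we have $\mathbb E|X_b(f)|=|S_b(f)|/q$, and so $\mathbb E|\psi_b(f)|\le2|S_b(f)|$. Therefore

$$\mathbb E\sum_b|\psi_b(f)|\le\mathbb E\min\{2\lambda_f,M\}\le2c_0\log M. \tag{18}$$

For each outcome $\omega$, of probability $p_\omega$, and each bucket $b$, sum $\psi_b$ over parallel copies to obtain a circulation on $G$. Take a conformal decomposition $\sum_Cw_C\chi^C$ of it, and reserve $8p_\omega w_C$ on both $C$ and its reverse. Let $z$ be the sum of all these reservations.

By (18), each arc $a$ of an edge $e$ has

$$z(a)\le16c_0\min\{y_e,k\}\log M .$$

Since $\log M=O(\log k)$, this is property 1.

### 4.2. The Repair

Fix $F$ with $y(F)\le k$, and let $\hat F$ be the set of copies of its edges. Then $|\hat F|\le k$. Let $D$ be the set of edges $e$ of $\hat G$ for which $Z_e$ is nonzero somewhere on $\hat F$. An outcome is *good* for $F$ if the edges of $D$ lie in distinct buckets and every $X_b$ vanishes on $\hat F$.

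**Lemma 4.1.** *An outcome is good for $F$ with probability at least $1/2$. In a good outcome, every circulation $\varphi$ on $\hat G$ satisfies*

$$\varphi_f=\sum_{e\in D}\varphi_e\,\psi_{b(e)}(f)\qquad\forall\,f\in\hat F. \tag{19}$$

**Proof.** Since $M\ge L$, Markov's inequality applied to $\sum_{f\in\hat F}\min\{\lambda_f,M\}$ gives

$$\Pr\Big(\sum_{f\in\hat F}\lambda_f\ge L\Big)\le\frac{kc_0\log M}{L}\le\frac16 .$$

Fix a routing for which the sum is below $L$. The $Z_e$ are integral, so $|D|<L$. Two edges of $D$ then share a bucket with probability at most $(L^2/2)/(3L^2)=1/6$. Given the buckets, the probability that some $X_b$ is nonzero on $\hat F$ is at most

$$\sum_b\sum_{f\in\hat F}|S_b(f)|/q\le L/q=1/6 .$$

This proves the first claim. In a good outcome, $\psi_{b(e)}$ agrees with $Z_e$ on $\hat F$ for every $e\in D$. Thus (19) follows from (3). ■

Let $x$ be feasible, and let $x'$ be a feasible flow for the same demands that avoids $F$. The circulations $\varphi^j=\bar x'^j-\bar x^j$ satisfy

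$$\varphi^j_e=-\bar x^j_e\quad(e\in F),\qquad \sum_j|\varphi^j_e|\le4y_e\quad(e\in E).$$

Decompose each $\varphi^j$ conformally and discard the cycles that miss $F$. Both properties are preserved. The remaining cycles have total weight at most $4y(F)\le4k$, so now $\sum_j|\varphi^j_e|\le4\min\{y_e,k\}$. Dividing evenly among parallel copies gives circulations $\hat\varphi^j$ with $\sum_j|\hat\varphi^j_e|\le4$ on every edge of $\hat G$.

Let $P\ge1/2$ be the probability of a good outcome. For each good $\omega$, each $e\in D$, and each cycle $C$ in the decomposition of $\psi_{b(e)}$, send

$$p_\omega w_C\,|\hat\varphi^j_e|/P$$

units of commodity $j$ around $C$ if $\hat\varphi^j_e\ge0$, and around its reverse otherwise.

A bucket contains at most one edge of $D$, so these amounts sum to at most $8p_\omega w_C$. This gives (1). Averaging (19) over the good outcomes shows that the net flow of commodity $j$ added on $e\in F$ is $-\bar x^j_e$. This gives (2), and proves property 2.

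### 4.3. Computing the Reservation

First, a routing satisfying (4) can be found in expected time polynomial in $\ell(E)$ and $M$. The only step that needs comment is the choice of a minimal dense set in Lemma 3.2. Minimality serves only to establish (5), which is used only for the minimum cuts in Lemma 3.3. We therefore start with $S=N$ and attempt the path construction. If a minimum cut $X$ violates (5), the proof of Lemma 3.2 shows that $X\cap S$ is a smaller dense set, and we restart with it. Once the paths are built, we repeat the random choices until the cost is at most twice the bound on its expectation.

Second, we replace the minimax theorem by multiplicative weights. Let $m$ be the number of edges of $\hat G$, and start with weights $\mu_f=1$. In each round, let $\mu$ be the total weight and apply (4) with $\ell_f=\lceil m\mu_f/\mu\rceil$. These lengths sum to at most $2m$, so the routing satisfies

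$$\sum_f\mu_f\min\{\lambda_f,M\}\le\kappa\mu,\qquad\kappa=O(\log M).$$

Multiply each $\mu_f$ by $2^{\min\{\lambda_f,M\}/M}$. The total weight grows by a factor of at most $1+\kappa/M$. After $\lceil M\log_2(2m)\rceil$ rounds, the average of $\min\{\lambda_f,M\}$ over the rounds is therefore at most $1+\kappa/\ln2$ for every $f$. We use the uniform distribution on these routings.

Finally, draw $O(M\log(2m))$ independent outcomes of the experiment. There are at most $(m+1)^k$ failure sets, and $\sum_b|\psi_b(f)|\le M$ in every outcome. By Chernoff's inequality and a union bound, the following hold together with probability at least $1/2$: for every $F$, at least a quarter of the samples are good; and for every $f$, the sample mean of $\sum_b|\psi_b(f)|$ is $O(\log M)$. Sections 4.1 and 4.2 then apply to the sample, with the multiplier 8 replaced by 16. This completes the proof of Theorem 2.1. ■

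## 5. A MATCHING LOWER BOUND

For a connected graph, consider the real node vectors $a$ with sum zero. The *transportation norm* $\|a\|_{\rm TC}$ is the least cost of shipping the positive part of $a$ to its negative part, at unit cost per edge. By linear programming duality, it is the maximum of $\sum_va_vg_v$ over all $g$ that change by at most 1 across each edge.

We use the following theorem of Gartland and Ostrovskii [9], also stated as the case $d=2$ of [10, Theorem 1.1]. It sharpens the bound $\Omega(\sqrt{\log n})$ of Naor and Schechtman [14].

**Theorem 5.1** ([9]). *Every embedding into $L_1$ of the transportation norm of the $n\times n$ grid has distortion $\Omega(\log n)$.*

**Proof of Theorem 2.2.** Let $G_0$ be the part of the hexagonal lattice formed by a $3n\times3n$ rhombus of hexagons. Subdivide each edge $e$ into two edges $e',e''$ of unit capacity to obtain $G$. We may choose $n=\Theta(\sqrt k)$ so that $G$ has at most $k$ edges. For each $e$, introduce a commodity with demand $1/2$ between the ends of $e'$. We identify the cycles and circulations of $G$ with those of $G_0$.

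Suppose that $z$ repairs all restorable sets for some flow $x$, and put $\rho=\max_az(a)$. We first show that every circulation $\varphi$ with $\|\varphi\|_\infty\le1$ can be written as

$$\varphi=\sum_C\beta_C\chi^C,\qquad|\beta_C|\le4z_C. \tag{20}$$

By convexity and integrality, it suffices to consider $\varphi$ with entries in $\{0,\pm1\}$. As degrees are at most three, such a $\varphi$ is a sum of node-disjoint directed cycles $C_1,\dots,C_p$. Choose an edge $e_i$ on each $C_i$, and let

$$F_\varphi=\{e_1',\dots,e_p'\}\cup\{e'':\varphi_e=0\}.$$

The graph $G-F_\varphi$ is a forest. In it, commodity $e_i$ can travel around the rest of $C_i$, and every other commodity $e$ can use $e'$. No edge then carries more than one unit, so $F_\varphi$ is restorable. Net flows in a forest are determined by the demands, so every repair produces exactly these net flows.

The same holds for the set $F_0$ of all edges $e''$, under which every commodity $e$ uses $e'$. Let $\alpha$ and $\tilde\alpha$ be repairs of $F_\varphi$ and $F_0$. Subtracting the repaired flows eliminates $x$, and gives

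$$\sum_C(\alpha^{e_i}_C-\tilde\alpha^{e_i}_C)\chi^C=\pm\tfrac12\chi^{C_i}.$$

Multiplying by $\pm2$, summing over $i$, and using (1), we obtain (20).

Now consider the transportation norm of the planar dual of $G_0$. For a vector $a$ on the faces with sum zero, let $a(C)$ be its sum over the faces inside $C$. Define the linear map

$$\Lambda a=\big(z_C\,a(C)\big)_{C\in\mathscr C}.$$

Two faces that share an edge are separated exactly by the cycles through that edge, whose total reservation is at most $2\rho$. Decomposing an optimal shipment into steps between adjacent faces gives $\|\Lambda a\|_1\le2\rho\|a\|_{\rm TC}$.

Conversely, let $g$ be a function on the faces that changes by at most 1 between adjacent faces. The differences of $g$ between the left and right sides of the edges form a circulation $\varphi$ with $\|\varphi\|_\infty\le1$. In the same way, $\chi^C$ arises, up to sign, from the indicator of the inside of $C$. By (20), $g$ is therefore a constant plus a combination of these indicators with coefficients $\pm\beta_C$. Maximizing over $g$ gives $\|a\|_{\rm TC}\le4\|\Lambda a\|_1$.

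Thus $\Lambda$ has distortion at most $8\rho$. On the central $n\times n$ hexagons, dual distances are within a factor of two of square-grid distances, since a path through the outer face has length greater than $2n$. Restricting $\Lambda$ to these faces embeds the transportation norm of the grid with distortion at most $16\rho$. By Theorem 5.1, $\rho=\Omega(\log n)=\Omega(\log k)$. ■

The bound also holds for total cost. The pairs $(x,z)$ that repair all restorable sets form a convex set. By the minimax theorem, there are nonnegative arc weights with sum one under which every such $z$ has weighted slack $\Omega(\log k)$. Price each edge at the sum of its two arc weights. The globally survivable design then costs 1, while every cycle-protected design costs $\Omega(\log k)$.

## 6. CONCLUSIONS

For failures that remove at most $k$ units of undirected capacity, fractional protection by directed cycles needs $\Theta(\log k)$ times the capacity of global rerouting in the worst case. The size of the network and the number of commodities play no role. Knowing the demands, or choosing the flow together with the cycles, does not improve this order.

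Two questions remain. The first is whether a bound in terms of the number of failed edges alone holds for arbitrarily unequal capacities. For two edges of a planar network, this is closely related to Kumar's generalization of the Okamura–Seymour theorem [13]. The second is whether less slack suffices if the surviving segments of a broken cycle may be used independently of one another. Our upper bound applies to that more permissive model, but our lower bound does not.

## REFERENCES

[1] I. Abraham, Y. Bartal, and O. Neiman, Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion, SIAM J Comput 44 (2015), 160–192.

[2] R. Andersen and U. Feige, Interchanging distance and capacity in probabilistic mappings, arXiv:0907.3631, 2009.

[3] G. Calinescu, H. Karloff, and Y. Rabani, Approximation algorithms for the 0-extension problem, SIAM J Comput 34 (2005), 358–372.

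[4] M. Charikar, T. Leighton, S. Li, and A. Moitra, Vertex sparsifiers and abstract rounding algorithms, Proceedings of IEEE FOCS, 2010.

[5] C. Chekuri, A. Gupta, A. Kumar, J. Naor, and D. Raz, Building edge-failure resilient networks, Algorithmica 43 (2005), 17–41.

[6] G. David and S. Semmes, Analysis of and on uniformly rectifiable sets, American Mathematical Society, Providence, RI, 1993.

[7] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar, Vertex sparsifiers: New results from old techniques, SIAM J Comput 43 (2014), 1239–1262.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J Comput Syst Sci 69 (2004), 485–497.

[9] C. Gartland and M. Ostrovskii, Lower estimates for $L_1$-distortion of transportation cost spaces, arXiv:2602.14852, 2026.

[10] C. Gartland, M. Ostrovskii, Y. Rabani, and R. Young, $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids, arXiv:2602.19434, 2026.

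[11] W.D. Grover and D. Stamatelakis, Cycle-oriented distributed preconfiguration: Ring-like speed with mesh-like capacity for self-planning network restoration, Proceedings of IEEE ICC, 1998, pp. 537–543.

[12] M. Hajiaghayi, Logarithmic embeddings into probabilistic spanning trees for distances and capacities, arXiv:2611.05189, 2026.

[13] N. Kumar, An approximate generalization of the Okamura–Seymour theorem, arXiv:2208.00795, 2022.

[14] A. Naor and G. Schechtman, Planar earthmover is not in $L_1$, SIAM J Comput 37 (2007), 804–826.

[15] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proceedings of ACM STOC, 2008, pp. 255–264.

[16] D. Rajan and A. Atamtürk, A directed cycle-based column-and-cut generation method for capacitated survivable network design, Networks 43 (2004), 201–211.

[17] P.D. Seymour, "Sums of circuits," Graph theory and related topics, J.A. Bondy and U.S.R. Murty (Editors), Academic Press, New York, 1979, pp. 341–355.

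[18] A. Sidiropoulos, Optimal stochastic planarization, Proceedings of IEEE FOCS, 2010.

[19] Y. Wang, H. Wang, A. Mahimkar, R. Alimi, Y. Zhang, L. Qiu, and Y.R. Yang, R3: Resilient routing reconfiguration, Proceedings of ACM SIGCOMM, 2010.
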